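\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pa}{\mathrm{PA}}

\title{A Short Proof that the Mixture Score\\ Identifies Causal Mechanism Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Related datasets often differ in only a few causal mechanisms, and one would like to find these without learning a whole causal graph. For nonlinear additive noise models, the main theorem of Chen, Bello, Aragam and Ravikumar (2023) gives a criterion: a diagonal entry of the Hessian of the pooled log-density is constant exactly when its node is a leaf in every environment and has the same mechanism in all of them. We give a short, self-contained proof of this theorem that does not expand the Hessian of a mixture. It rests on two elementary facts: sums of log-convex functions are log-convex, and distinct Gaussian densities are linearly independent. The proof also rules out a cancellation between environments that the original argument leaves open.
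\end{abstract}

\section{Introduction}

A structural causal model describes a system through one mechanism per variable. When the system is observed in several environments, such as healthy and diseased tissue, a basic question is which mechanisms have changed. The iSCAN method of \citet{chen} answers it for nonlinear additive noise models by using the score $\nabla\log q$ of the \emph{pooled} density $q$. Its justification is \citep[Theorem~1]{chen}, which determines the nodes $j$ for which $\partial_j^2\log q$ is constant.

The original proof expands $\partial_j^2\log q$ and studies the resulting terms, treating leaves and non-leaves separately. These terms involve the posterior probabilities of the environments, whose dependence on $x_j$ is hard to control. Our starting point is that $q$ is much simpler along a different coordinate. As a function of the \emph{last} variable in the causal order, it is a finite sum of Gaussians, whatever the mechanisms are.

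\paragraph{Contributions.}
The theorem is due to \citet{chen}. This note contributes the following.
\begin{itemize}
\item We prove both of its parts by one induction (Theorem~\ref{thm:main} and Appendix~\ref{app:proofs}). Mechanisms, parent sets and noise variances may all vary across environments. We use no lemma of \citep{chen}, and the leaf criterion of \citet{rolland} comes out as the case of one environment.
\item We show that the statement fails for a continuum of environments (Section~\ref{sec:cancel}). The example locates a missing step in the original argument, which our proof supplies.
\end{itemize}

\section{Preliminaries and Background}

Write $[d]=\{1,\dots,d\}$ and $\partial_j=\partial/\partial x_j$, and let $x_{-j}$ be $x\in\R^d$ with its $j$-th coordinate deleted. A \emph{leaf} of a directed acyclic graph (DAG) is a node without children. A positive function is \emph{log-convex} if its logarithm is convex. By H\"older's inequality, a finite sum of log-convex functions is log-convex.

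\begin{definition}[Additive noise model]
An additive noise model (ANM) on a DAG with nodes $[d]$ consists of equations
\[
X_j=f_j(\pa_j)+N_j,\qquad j\in[d],
\]
where $\pa_j$ lists the parents of $X_j$, the functions $f_j$ are twice differentiable, and the noises $N_j$ are independent and have densities.
\end{definition}

\subsection{Data from multiple environments}

\begin{definition}[Environments]
Fix a DAG $G^*$ on $[d]$. Each environment $h\in[H]$ is an ANM on a DAG $G^h$ obtained from $G^*$ by deleting a possibly empty set of edges. Its parent sets, functions, noises and joint density are denoted by $\pa_j^h$, $f_j^h$, $N_j^h$ and $p^h$.
\end{definition}

This covers the soft interventions of \citep[Definition~2]{chen}. We number the nodes so that every edge of $G^*$, and hence of every $G^h$, points from a smaller to a larger index.

\begin{definition}[Shifted node]
Node $j$ is \emph{unshifted} if the conditional law $\mathbb{P}^h(X_j\mid\pa_j^h)$ is the same for all $h\in[H]$, and \emph{shifted} otherwise.
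\end{definition}

\textbf{Problem setting.} The environments are pooled with weights $w_h>0$ that sum to one, giving the density $q=\sum_h w_hp^h$ and the score $s=\nabla\log q$. We ask when $\Var_q[\partial_js_j(X)]=0$, that is, when $\partial_j^2\log q(X)$ is almost surely constant for $X\sim q$. An infinite variance counts as positive.

\subsection{Related Work}

The closest work is \citep{chen}. Its Appendix~B.1 contains the only earlier proof of Theorem~\ref{thm:main} that we know of, and we discuss it in Section~\ref{sec:cancel}. The Cauchy--Schwarz bound used there in the direction $x_j$ is the differential form of the log-convexity that we use in the direction $x_d$. Mechanism shifts were later studied under arbitrary noise by \citet{xia}, whose proofs we have not examined.

\textbf{Causal discovery from a single environment.}
The case $H=1$ is \citep[Lemma~1(i)]{rolland}. We borrow three ideas from that paper: integrating the constant Hessian entry, varying a late coordinate to force a mechanism to be affine, and removing leaves one at a time.

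\textbf{Mixtures and Gaussian conditionals.}
\citet{teicher} proved that finite Gaussian mixtures are identifiable, and \citet{yakowitz} showed that identifiability of finite mixtures amounts to linear independence. Our Lemma~\ref{lem:indep} is this classical fact, with the usual proof by a dominant term. Densities with Gaussian conditionals, such as \eqref{eq:quad} below, are surveyed in \citep{arnold}. For mixtures of bivariate ANMs, \citet{hu} derive a differential equation that must hold if there is an ANM in the reverse direction.

\section{Identifying Causal Mechanism Shifts via Log-Convexity}

We work under the two assumptions of \citep{chen}. The first is spelled out as in \citep{rolland}.

\begin{assumption}\label{as:nonlin}
Each $f_j^h$ is nonlinear in each argument: for every $X_k\in\pa_j^h$, there are values of the other arguments at which $f_j^h$ is not an affine function of $x_k$.
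\end{assumption}

\begin{assumption}\label{as:noise}
Each $N_j^h$ has mean zero, and the second derivative of its log-density is a nonzero constant on $\R$.
\end{assumption}

Integrating twice shows that Assumption~\ref{as:noise} means $N_j^h\sim\mathcal{N}(0,\sigma_{j,h}^2)$ for some $\sigma_{j,h}>0$.

\begin{theorem}[Theorem 1 in \citep{chen}]\label{thm:main}
Under Assumptions~\ref{as:nonlin} and~\ref{as:noise}, the following hold for every $j\in[d]$.
\begin{enumerate}
\item[(i)] When $j$ is a leaf of every $G^h$, we have $\Var_q[\partial_js_j(X)]>0$ if and only if $j$ is shifted.
\item[(ii)] When $j$ has a child in some $G^h$, we have $\Var_q[\partial_js_j(X)]>0$.
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:proofs}, and the idea is as follows. Zero variance means that
\begin{equation}\label{eq:quad}
\log q(x)=c\,x_j^2+a(x_{-j})\,x_j+b(x_{-j})\qquad\text{for all }x\in\R^d,
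\end{equation}
for some constant $c$ and functions $a,b$. If $j=d$, a sum of Gaussians in $x_d$ equals a single Gaussian, so they all have the same mean and variance. If $j<d$, we use that the curvature of $\log q$ along $x_d$ is bounded below. In \eqref{eq:quad} the curvature of $a$ is multiplied by $x_j$, which can be any real number, so $a$ must be affine in $x_d$. Nonlinearity of the mechanisms then forces the slope to be zero, and $x_d$ can be integrated out.

\section{On Cancellation between Environments}\label{sec:cancel}

Treat the environment label $h$ as random, with probabilities $w_h$. The expansion in \citep[Appendix~B.1]{chen} can then be written as
\begin{equation}\label{eq:split}
\partial_j^2\log q(x)=\E\big[\partial_j^2\log p^h(x)\mid X=x\big]+\Var\big[\partial_j\log p^h(x)\mid X=x\big].
\end{equation}
For a shifted leaf, that proof shows that the second term is not identically zero. For a non-leaf, it argues that the children's contribution to the first term is non-constant and that the second term is nonnegative. In both cases it concludes that the sum is non-constant. This last inference needs a further argument, and that argument must use the finiteness of $H$.

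\begin{example}\label{ex:cancel}
Index the environments by $h=(h_1,h_2)\in\R^2\setminus\{0\}$, pool them with the law $\mathcal{N}(0,I_2)$, and let
\[
X_1=N_1,\qquad X_2=h_1\cos X_1+h_2\sin X_1+N_2,
\]
with standard Gaussian noises. Every environment satisfies both assumptions, node $1$ is never a leaf, and node $2$ is a shifted leaf. Yet after pooling, $X_2\mid X_1\sim\mathcal{N}(0,2)$, so
\[
\log q(x)=-x_1^2/2-x_2^2/4+\text{const}.
\]
Both parts of the theorem therefore fail. The two terms of \eqref{eq:split} are $-1$ and $\frac12$ for $j=2$, and they are $-\frac32-\frac14x_2^2$ and $\frac12+\frac14x_2^2$ for $j=1$.
\end{example}

Our proof excludes such cancellation by comparing the components of two \emph{finite} sums of Gaussians.

\section{Conclusion}

The criterion behind iSCAN follows from viewing the pooled density along the last variable of the causal order. Convexity and linear independence then handle leaves and non-leaves in one induction, with no need for the expansion \eqref{eq:split}.

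\subsection{Limitations and future work}

Like the original theorem, our result concerns population quantities, Gaussian noise and environments that share a causal order. It gives no numerical lower bound on the variance. Such a bound would be useful for a finite-sample analysis of iSCAN.

\appendix

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We need one classical lemma.

\begin{lemma}\label{lem:indep}
If two finite sums of functions $y\mapsto Ce^{\lambda y^2+\mu y}$ with $C>0$ agree on $\R$, then the same pairs $(\lambda,\mu)$ occur in both.
\end{lemma}

\begin{proof}
Otherwise their difference, after collecting equal pairs, has a nonzero coefficient. Among the pairs with nonzero coefficient take the lexicographically largest $(\lambda,\mu)$, divide by $e^{\lambda y^2+\mu y}$, and let $y\to+\infty$. The quotient tends to that coefficient but is identically zero, a contradiction.
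\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (i) and (ii) together say that the variance vanishes if and only if $j$ is an unshifted leaf of every $G^h$.

If $j$ is such a leaf, then $x_j$ enters every $p^h$ only through one and the same Gaussian factor $p(x_j\mid\pa_j)$. This factor comes out of the sum $q$, so $\partial_j^2\log q$ is constant.

Conversely, suppose that the variance vanishes. Since $q>0$, the function $\partial_j^2\log q$ is constant almost everywhere, and integrating twice in $x_j$ gives \eqref{eq:quad}.\footnote{This is immediate if second derivatives are continuous, but continuity is not needed. Call the constant $2c$. An everywhere differentiable function on a compact interval is the integral of its derivative whenever that derivative is integrable \citep[Theorem~7.21]{rudin}. By Fubini's theorem, $\log q-cx_j^2$ is therefore affine in $x_j$ for almost every $x_{-j}$, and by continuity of $q$ for every $x_{-j}$.}
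We show by induction on $d-j$ that \eqref{eq:quad} forces $j$ to be an unshifted leaf of every $G^h$.

Write $x=(u,y)$ with $y=x_d$. Node $d$ has no children and its noise is Gaussian, so
\begin{equation}\label{eq:mix}
q(u,y)=\sum_{h=1}^H C_h(u)\,e^{\lambda_hy^2+\mu_h(u)y},
\qquad \lambda_h=-\frac{1}{2\sigma_{d,h}^2},\quad \mu_h(u)=\frac{f_d^h(u)}{\sigma_{d,h}^2},
\end{equation}
where $C_h(u)=w_hp^h(u,0)>0$ and $f_d^h$ is regarded as a function of all of $u$.

\medskip\noindent\textbf{Case $j=d$.}
For each $u$, Lemma~\ref{lem:indep} applied to \eqref{eq:quad} and \eqref{eq:mix} gives $(\lambda_h,\mu_h(u))=(c,a(u))$ for every $h$. Thus $\sigma_{d,h}$ and $f_d^h$ do not depend on $h$, and the leaf $d$ is unshifted.

\medskip\noindent\textbf{Case $j<d$.}
Freeze all coordinates other than $t=x_j$ and $y$, and omit them from the notation. Let $K=\max_h|\lambda_h|$. By \eqref{eq:mix}, $e^{Ky^2}q(t,y)$ is a sum of log-convex functions of $y$, hence log-convex in $y$. By \eqref{eq:quad}, this means that
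\[
y\mapsto t\,a(y)+b(y)+Ky^2\quad\text{is convex for every }t\in\R.
\]
Dividing by $|t|$ and letting $t\to\pm\infty$ shows that both $a$ and $-a$ are convex. Hence $a(y)=\alpha y+\beta$, and \eqref{eq:quad} becomes
\[
q(t,y)=e^{ct^2+\beta t}\,e^{\alpha ty}\,q(0,y).
\]
Substitute \eqref{eq:mix} on both sides. Lemma~\ref{lem:indep} gives
\[
\mu_h(t)-\alpha t\in\{\mu_1(0),\dots,\mu_H(0)\}\qquad\text{for all $h$ and $t$.}
\]
A continuous function on $\R$ with finitely many values is constant, so $\mu_h(t)=\mu_h(0)+\alpha t$. Thus every $f_d^h$ is affine in $x_j$, whatever the values of the frozen coordinates. By Assumption~\ref{as:nonlin}, $d$ is not a child of $j$ in any $G^h$. Then $\mu_h$ does not depend on $t$, so $\alpha=0$, again for all values of the frozen coordinates.

We have shown that $a$ does not depend on $x_d$. Therefore
\[
\int_\R q(x)\,dx_d=e^{cx_j^2+a x_j}\int_\R e^{b(x_{-j})}\,dx_d
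\]
again has the form \eqref{eq:quad}. The left side is the pooled density of the same environments with the last structural equation deleted. By induction, $j$ is unshifted and has no child in $[d-1]$ in any $G^h$. Since $d$ is not a child of $j$ either, the proof is complete.
\end{proof}

\end{document}
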